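# The Complexity of Planning with an Aggregate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximate planning in a factored Markov decision process (MDP) is PSPACE-complete even when the states at each time step fall into only *three* exactly homogeneous blocks, and the reduced model on those blocks is part of the input. This holds for a polynomial horizon, two actions, and networks with no synchronous arcs and at most two parents per fluent. It is hard even to tell a value near 1 from a value near 0. Thus a small, correct and fully known aggregate model does not lower the worst-case complexity of planning. We also show that three is the threshold: with two blocks per time step, near-optimal planning takes randomized polynomial time. The hardness proof rests on a new interactive proof for PSPACE, in which the chance that a round repairs a false claim is the same for every false claim and every prover.

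## Introduction

A factored Markov decision process (MDP) describes exponentially many states by a short list of variables, or *fluents*, and their dependencies. The short description does not make planning easy. With a polynomial horizon, the problem is PSPACE-complete (Littman 1997; Mundhenk *et al.* 2000).

Model aggregation starts from the hope that most differences between states do not matter. Dean and Givan proposed to group states that behave alike into blocks, and to plan in the *reduced model* whose states are the blocks (Dean & Givan 1997; Givan, Dean, & Greig 2003). Goldsmith and Sloan found an obstacle: checking that a proposed partition is homogeneous is $\mathrm{coNP}^{\mathrm{PP}}$-complete (Goldsmith & Sloan 2000). They suggested that outside knowledge of the system, or sampling, might sometimes replace the check.

This leaves open the question behind the method. *If an MDP really has a small reduced model, is it easier to plan in?* A planner need not test a partition, or even write one down. The known hardness results for approximate planning do not answer the question, since they put no bound on the number of blocks. The closest is due to Allender *et al.*, who turned interactive proofs into factored MDPs that have no succinct near-optimal policies unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Allender *et al.* 2002); see also (Liberatore 2004).

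We show that the answer is no, under very favorable assumptions. The aggregation is exact, there are three blocks per time step, and the planner is handed the reduced model. It can therefore compute the best action for every block. All that remains is to tell which of three blocks it is in, and this is as hard as unrestricted planning. With two blocks per time step, sampling suffices.

Like Allender *et al.*, we let the controller play the prover in an interactive proof. In the sum-check protocols for PSPACE (Lund *et al.* 1992; Shamir 1992), a true claim has one correct reply, and a false claim rarely becomes true. These properties are known as unambiguity (Reingold, Rothblum, & Rothblum 2016) and round-by-round soundness (Canetti *et al.* 2019). They make false claims behave approximately alike, but not exactly alike: the chance of repairing a lie depends on the number of roots of a polynomial that the prover chooses. Our main technical step is a protocol in which every test has degree one in the verifier's challenge, which removes this dependence.

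## Definitions

An MDP is a tuple $M=(\mathcal S,\mathcal A,T,r)$. Here $T(s,a,s')$ is the probability that action $a$ leads from state $s$ to state $s'$, and $r(s,a)\in[0,1]$ is the reward. The controller sees the whole state. The *value* $V_H(s)$ is the largest expected total reward obtainable from $s$ with $H$ actions.

### 2TBNs

In a two-phase temporal Bayes network (2TBN), a state is an assignment to Boolean fluents. For each action, the next value of each fluent is drawn according to a table of rational probabilities indexed by the values of its parents. An arc from another next-step value is *synchronous*. The reward is given by a circuit. We call a 2TBN *local* if it has no synchronous arcs and each fluent has at most two parents.

### Model Reduction

An explicitly tabulated MDP $Q$ is a *reduced model* of $M$ if there is a map $\phi$ from the states of $M$ to those of $Q$ such that, for all $s$, $a$ and $B$,

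$$r(s,a)=r_Q(\phi(s),a),\qquad \sum_{s':\,\phi(s')=B}T(s,a,s')=T_Q(\phi(s),a,B).$$

The nonempty sets $\phi^{-1}(B)$ are the *blocks*. They form a *homogeneous* partition, also called a bisimulation. This is the case $\varepsilon=0$ of $\varepsilon$-homogeneity. Induction on $H$ shows that $s$ and $\phi(s)$ have the same value, both overall and after any prescribed first action.

A *clock* is a set of fluents whose next values are a deterministic function of their current values, whatever the action. A reduced model has *width* $w$ if its states are pairs (clock reading, label), with at most $w$ labels per reading. We require that its readings advance as the clock does, and that $\phi$ preserve the reading. A planner then always knows that it is in one of $w$ specified blocks.

### Relevant Complexity Classes

BPP is bounded-error randomized polynomial time. MA consists of the problems with short proofs that can be checked in randomized polynomial time. We use the same names for the corresponding classes of promise problems. P/poly consists of the languages with polynomial-size circuits. For orientation,

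$$\mathrm{BPP}\subseteq\mathrm{MA}\subseteq\mathrm{PP}\subseteq\mathrm{coNP}^{\mathrm{PP}}\subseteq\mathrm{PSPACE}.$$

## Hardness of Planning at Width Three

The problem WIDTH-$w$ PLANNING is the following.

**Instance:** A 2TBN $M$ with a designated clock, a state $s$, a horizon $H$ in unary, and a tabulated MDP $Q$.

**Promise:** $Q$ is a reduced model of $M$ of width $w$, and either $V_H(s)\ge 2/3$ or $V_H(s)\le 1/3$.

**Question:** Is $V_H(s)\ge 2/3$?

The map $\phi$ is not part of the instance.

**Theorem 1** *Let $L\in\mathrm{PSPACE}$. In time polynomial in $n$ one can construct a local 2TBN $M_n$ with two actions, a horizon $H$, and a reduced model $Q_n$ of $M_n$ with width three and at most $6H$ states. From $x\in\{0,1\}^n$ one can compute in polynomial time a state $s_x$ such that*

$$x\in L\ \Rightarrow\ V_H(s_x)\ge 1-2^{-n},\qquad\quad x\notin L\ \Rightarrow\ V_H(s_x)\le 1/n.$$

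*Consequently,* WIDTH-3 PLANNING *is PSPACE-complete.*

We first describe three moves that each need at most three labels. We then combine them to verify exponentially long sums, apply this to $L$, and implement the result as a 2TBN.

### Three Moves

Fix integers $k,\tau\ge1$, to be chosen later. Let $q=2^k$ and let $F$ be the field with $q$ elements. We identify $F$ with $\mathbb F_2^k$ by a fixed basis.

A *game* on input $x$ has a fixed number of steps. In each step the controller plays a bit, and then a fixed number of fair coins are tossed in public. The *position* consists of $x$ and all bits and coins so far, including any that the rules ignore. Thus every string of the right length is a position.

Steps are grouped into *moves*. Between moves each position carries a *claim*, which is either true or false. The truth of the claim, and the quantities $b,E,\alpha,\delta$ below, are determined by the position at the start of the move. They need not be easy to compute.

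* **Announce** a bit $b$. The first step tosses a mask bit $\mu$. In the second step the controller plays $a$, and we say that it has announced $a\oplus\mu$. The new claim is that the old claim holds and $a\oplus\mu=b$.

* **Hash.** This applies when the old claim is equivalent to $E=0$, for a vector $E$ over $F$. One step draws a uniform vector $\gamma$ over $F$ of the same length. The new claim is $\gamma\cdot E=0$.

* **Line** with intercept $\alpha\in F$. This applies when the old claim is equivalent to $\delta=0$, for some $\delta\in F$. The first step draws a uniform *candidate* $d\in F$. In each of the next $\tau$ steps, action 0 keeps $d$ and action 1 redraws it uniformly. The last step draws a uniform challenge $\lambda\in F$. The new claim is $d+\alpha+\lambda\delta=0$.

**Lemma 2** *Label the positions between moves* true *or* false *according to their claims. The positions within moves can be labeled so that, from every position, the next label is distributed as in the following table. In particular, at most three labels are in use at any time.*

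| Step | From a label other than false | From false |
|---|---|---|
| Announce: mask | true → go₀ or go₁, each with probability $1/2$ | false |
| Announce: play $a$ | go$_c$ → true if $a=c$, otherwise false | false |
| Hash | true → true | true with probability $1/q$, otherwise false |
| Line: first draw | true → hit with probability $1/q$, otherwise miss | false |
| Line: keep | hit → hit, miss → miss | false |
| Line: redraw | hit, miss → hit with probability $1/q$, otherwise miss | false |
| Line: challenge | hit → true, miss → false | true with probability $1/q$, otherwise false |

**Proof.** Within a move, label a position false if the old claim is false. If the old claim is true, use the label go$_{b\oplus\mu}$ within Announce. Within Line, use hit if $d=\alpha$ and miss otherwise.

Only the Hash and challenge rows need an argument. If $E=0$ then $\gamma\cdot E=0$, and otherwise $\gamma\cdot E$ is uniform on $F$. If $\delta=0$, then $d+\alpha+\lambda\delta=0$ exactly when $d=\alpha$. If $\delta\neq0$, the equation holds for exactly one $\lambda$, whatever $d$ is. □

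### Shrinking a Sum

Call an object *known* if it is computed from the position in time polynomial in $n$. A claim is *about* a quantity $Z$ if it is equivalent to $\Pi(Z)=1$ for a known circuit $\Pi$.

A *table* is a function from $\{0,1\}^\ell$ to binary column vectors. Tables may depend on the position and need not be known. For two tables on the same domain, put

$$G(X,Y)=\sum_{z\in\{0,1\}^\ell}X(z)\,Y(z)^{\mathsf T},$$

with arithmetic over $\mathbb F_2$. A *round* is a sequence of Announce moves, followed by one Hash and one Line.

The next lemma is the heart of the construction. It removes one bit from every entry of $X$ at once.

**Lemma 3** *Suppose that the claim is about $G(X,Y)$, where the entries of $X$ have $k+m$ bits, $m\geq1$, and those of $Y$ have $p$ bits. One round, with $(k+m)p$ announcements, leads to a claim about $G(PX,P'Y)$. Here $P$ and $P'$ are known binary matrices with $k+m-1$ rows and $k(m+1)$ rows, respectively.*

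**Proof.** Read a vector $\xi\in\mathbb F_2^{k+m}$ as $(\xi_0,\dots,\xi_m)\in F^{m+1}$. The first $k$ bits form $\xi_0$, and the remaining bits are $\xi_1,\dots,\xi_m\in\{0,1\}$. This reading is injective and additive. Read each column of $G=G(X,Y)$ in this way. If $Y_j(z)$ is the $j$th bit of $Y(z)$, then

$$G_{ij}=\sum_z X_i(z)Y_j(z)\qquad(0\le i\le m,\ 1\le j\le p).$$

Let the old claim be $\Pi(G)=1$. Apply Announce to each bit of $G$, and let $G'$ be the announced matrix. Put $f=1-\Pi(G')$, a known bit. The claim is now that $\Pi(G)=1$ and $G'=G$. Equivalently, the vector $E$ with coordinates $f$ and all the $G'_{ij}+G_{ij}$ is zero.

Apply Hash to $E$, and call the coefficients $\gamma_*$ and $\gamma_{ij}$. Define

$$y_i(z)=\sum_j\gamma_{ij}Y_j(z),\qquad c=\gamma_*f+\sum_{i,j}\gamma_{ij}G'_{ij}.$$

The element $c$ is known. Written in bits, $(y_0(z),\dots,y_m(z))$ is $P'Y(z)$ for a known matrix $P'$ with $k(m+1)$ rows. The claim is now $\delta=0$, where

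$$\delta=c+\sum_z\sum_{i=0}^m X_i(z)y_i(z).$$

Apply Line with intercept $\alpha=\sum_zX_0(z)^2y_0(z)$. The resulting claim is

$$\sum_z\Big[\big(X_0(z)^2+\lambda X_0(z)\big)y_0(z)+\sum_{i=1}^m\lambda X_i(z)y_i(z)\Big]=d+\lambda c.\qquad(1)$$

The left side depends on $X(z)$ only through $\Lambda(X(z))$, where

$$\Lambda(\xi)=(\xi_0^2+\lambda\xi_0,\ \lambda\xi_1,\ \dots,\ \lambda\xi_m).$$

Squaring is additive in characteristic two, so $\Lambda$ is $\mathbb F_2$-linear. Moreover, $\Lambda$ has a nonzero kernel for *every* challenge. If $\lambda\ne0$ it kills $(\lambda,0,\dots,0)$, and if $\lambda=0$ it kills $(0,1,0,\dots,0)$. Gaussian elimination therefore gives a known factorization $\Lambda=\Lambda'P$ into $\mathbb F_2$-linear maps, where $P$ has $k+m-1$ rows.

The summand in (1) is thus a known $\mathbb F_2$-bilinear function of $PX(z)$ and $P'Y(z)$, the same function for all $z$. Hence the left side of (1) is a known linear function of $G(PX,P'Y)$. The right side is known. □

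A *chain* is a matrix-valued function of the form

$$C(z)=C_\ell(z_\ell)\cdots C_2(z_2)\,C_1(z_1),$$

whose *factors* $C_j(0),C_j(1)$ are binary matrices of compatible sizes. A chain is known if its factors are.

**Lemma 4** *Suppose that the claim is about $G(X,Y)$, where the tables have domain $\{0,1\}^\ell$, $\ell\ge1$, and the entries of $X$ have $k$ bits. Then $\ell k$ rounds lead to a claim about the pair*

$$\Big(\sum_zC(z)X(z),\ \ \sum_zD(z)Y(z)\Big),$$

*where $C$ is a known chain with $k\times k$ factors and $D$ is a known chain whose factors have $2k$ rows.*

**Proof.** For $z'\in\{0,1\}^{\ell-1}$, let $X^+(z')$ be $X(0,z')$ stacked above $X(1,z')$. Define $Y^+$ likewise. Then $G(X,Y)$ is the sum of the two diagonal blocks of $G(X^+,Y^+)$, so the claim is also about the latter matrix.

The entries of $X^+$ have $2k$ bits. Apply Lemma 3 with $m=k,k-1,\dots,1$. The product of the matrices $P$ has $k$ rows; call its left and right halves $C_1(0)$ and $C_1(1)$. The product of the matrices $P'$ has $2k$ rows; call its halves $D_1(0)$ and $D_1(1)$. The claim is now about $G(X',Y')$, where

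$$X'(z')=\sum_{b\in\{0,1\}}C_1(b)X(b,z'),\qquad Y'(z')=\sum_{b\in\{0,1\}}D_1(b)Y(b,z').$$

The entries of $X'$ again have $k$ bits, so we can repeat this for each remaining variable. At the end each table has a single entry. These two entries form the stated pair, and they determine $G$. □

### A Game for PSPACE

Fix a deterministic one-tape machine that decides $L$ in polynomial space. Write its configurations as rows of cells of constantly many bits each, with $N$ bits in all. One step of the machine is a map $\sigma:\{0,1\}^N\to\{0,1\}^N$ in which each new cell is a fixed function of the old cell and its neighbors. On invalid neighborhoods this function is defined arbitrarily. We may assume that there is a single accepting configuration $w_{\rm acc}$, and that $\sigma$ fixes it. Let $u_x$ be the initial configuration on input $x$.

We use repeated squaring, as in (Savitch 1970). Let $A_i(u,w)$ be 1 if $\sigma^{2^i}(u)=w$, and 0 otherwise. Since $\sigma$ is a function, $A_i=A_{i-1}^2$ over $\mathbb F_2$. Also, $x\in L$ if and only if $A_N(u_x,w_{\rm acc})=1$.

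**Lemma 5** *Let $k$ and $\tau$ be polynomially bounded in $n$. There is a game of $R=3N^2k$ rounds whose initial claim is equivalent to $x\in L$, and whose final claim can be decided from the position in polynomial time. The sequence of move types depends only on $n$ and $k$.*

**Proof.** A claim is *at level $i$* if it is about

$$\sum_{u,w}A_i(u,w)\,K(u,w)\,e_1,\qquad(2)$$

where $K$ is a known chain in the $2N$ bits of $(u,w)$, its factors are $k\times k$, and $e_1\in\mathbb F_2^k$ is the first unit vector. Splitting the chain in the middle gives $K(u,w)e_1=K''(w)K'(u)$, where $K'(u)$ is a vector and $K''(w)$ is a matrix.

*The initial claim.* Let $K_j(b)$ be the identity if $b$ is the $j$th bit of $(u_x,w_{\rm acc})$, and zero otherwise. Then $x\in L$ exactly when (2), with $i=N$, equals $e_1$. This is a claim at level $N$.

*Descending one level.* Suppose that the claim is at level $i\geq1$. Write $A=A_{i-1}$, and let $\operatorname{vec}$ list the entries of a matrix as a column. Define

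$$X(v)=\sum_uA(u,v)K'(u),\qquad Y(v)=\sum_wA(v,w)\operatorname{vec}K''(w).$$

Since $A_i=A^2$, each coordinate of (2) is a sum of $k$ entries of $G(X,Y)$. By Lemma 4, $Nk$ rounds lead to a claim about the pair

$$\Big(\sum_{u,v}A(u,v)\,C(v)K'(u),\ \ \sum_{v,w}A(v,w)\,D(v)\operatorname{vec}K''(w)\Big).$$

Rename the summation variables and write $z=(u,w)$. The pair becomes $\sum_zA(z)J(z)$, where $J(u,w)$ is $C(w)K'(u)$ stacked above $D(u)\operatorname{vec}K''(w)$. So the claim is about $G(Ae_1,J)$, where $Ae_1$ is the table $z\mapsto A(z)e_1$. By Lemma 4 again, $2Nk$ more rounds lead to a claim about

$$\Big(\sum_zA(z)\,C^*(z)e_1,\ \ \sum_zD^*(z)J(z)\Big),\qquad(3)$$

for known chains $C^*$ and $D^*$.

The second component of (3) is known. Indeed, each of its coordinates is a sum of polynomially many terms $\sum_zf_1(z)f_2(z)f_3(z)$, where each $f_j$ is an entry of a known chain in $z$. (A chain in half of the variables is extended by identity factors.) The Kronecker product of three chains is a chain, and its factors are the Kronecker products of theirs. The sum of any chain over all $z$ is obtained by adding the two factors for each variable and multiplying the results. So each term takes polynomial time to compute.

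Substituting this known value leaves a claim about the first component of (3). This is a claim at level $i-1$, with $K=C^*$. The descent took $3Nk$ rounds, so level 0 is reached after $R$ rounds.

*The final claim.* At level 0, the quantity (2) is $\sum_uK''(\sigma(u))K'(u)$. Its coordinates are sums of entries of

$$\sum_uK''(\sigma(u))\otimes K'(u).$$

Group the factors of both chains by cells. The summand is then an ordered product with one matrix per cell, and each matrix depends on at most three adjacent cells of $u$. Sweep across the cells, keeping the sum of the partial products for each value of the last two cells read. This computes the sum, and decides the claim, in polynomial time.

*Running time.* The known data consist of a bounded number of chains, the partial products of the matrices $P$ and $P'$, and the circuit for the claim. All matrix dimensions are bounded by a fixed polynomial in $k$. The old chains are discarded at each level, and the circuit is built afresh from (1) in each round. Thus one polynomial bounds the size of the data and the cost of each update, throughout the game. The number of announcements in a round depends only on the dimensions, which do not depend on the position. □

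### The Network

**Proof of Theorem 1.** By prefixing a 1 to every input, we may assume that $L$ contains no all-zero string. Let $k$ be the least positive integer with $2^k\ge6nN^2k$. Then $q$ is polynomial in $n$, and $2R/q\le1/n$. Put $\tau=q(n+R)$.

The game of Lemma 5 has polynomially many steps, say $t_0$. Construct a circuit of fan-in at most two that decides its final claim, with the gates in topological order and the output last. Let $t_1$ be $t_0$ plus the number of gates, and put $H=t_1+1$.

*Fluents.* There are registers $W_0,\dots,W_{t_1}$, all updated in parallel at every step.

* $W_0$ has $n$ bits, which are set to zero.
* For $t<t_0$, $W_{t+1}$ receives a copy of $W_t$, followed by the action and by the fresh coins for one step of the game.
* For $t_0\le t<t_1$, $W_{t+1}$ receives a copy of $W_t$, followed by the value of the next gate, computed from the bits stored in $W_t$.

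There is also a clock of $j$ bits, where $j$ is least with $2^j-1\ge H$. Thus $2^j\le2H$. Find a primitive binary polynomial of degree $j$ by exhaustive search, and let $\theta$ be a root. The clock holds an element of $\mathbb F_{2^j}$ in the basis $1,\theta,\dots,\theta^{j-1}$, and is multiplied by $\theta$ at each step. Each new clock bit depends on at most two old bits, so the network is local. The readings $\theta^0,\dots,\theta^{t_1}$ are distinct.

The reward is 1 if the clock reads $\theta^{t_1}$ and the last bit of $W_{t_1}$ is 1. Otherwise it is 0. In the state $s_x$, the clock reads $\theta^0$, the register $W_0$ holds $x$, and the other registers are zero.

*The partition.* We label all states, reachable or not.

* At reading $\theta^t$ with $0\le t\le t_0$, use the label from Lemma 2 of the position stored in $W_t$.
* At reading $\theta^t$ with $t_0<t\le t_1$, use true if finishing the circuit evaluation from the bits in $W_t$ gives 1, and false otherwise.
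* At every other reading, use false.

From reading $\theta^t$ with $t<t_0$, the label changes according to the table in Lemma 2. For $t_0\le t<t_1$, it is preserved. From any remaining reading the next label is false; when the next reading is $\theta^0$, this holds because $0^n\notin L$. The reward is 1 exactly at reading $\theta^{t_1}$ with label true.

These rules define a reduced model $Q_n$ of width three with at most $3\cdot2^j\le6H$ states. Its table can be written down from the sequence of move types, without reference to $x$.

*The value.* The value of $s_x$ is the largest probability of having label true at time $t_1$. It can be calculated in $Q_n$.

If $x\in L$, the initial label is true. Play $c$ at go$_c$, redraw at miss, and keep at hit. The label becomes false only if some Line move never draws a hit. This has probability at most

$$R(1-1/q)^\tau\le Re^{-(n+R)}\le2^{-n}.$$

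If $x\notin L$, the initial label is false. It can change only at a Hash step or a challenge step, and then with probability $1/q$. There are $2R$ such steps, so every policy earns at most $2R/q\le1/n$.

Taking $L$ to be PSPACE-complete proves hardness. For membership, the value of any 2TBN with a unary horizon can be computed in polynomial space, by depth-first evaluation of the dynamic programming recurrence. □

**Remark:** All entries in the probability tables of $M_n$ are 0, 1/2 or 1, and the reward is a conjunction of $O(\log n)$ literals. The same networks give hardness for an infinite horizon with discount factor $1-1/H$. If $x\in L$, the discounted value is at least $(1-2^{-n})/e$. If $x\notin L$, each period of the clock lasts at least $H$ steps and yields expected reward at most $1/n$, so the discounted value is below $2/n$.

**Corollary 6** *Let $L$ in Theorem 1 be PSPACE-complete.*

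1. *If* WIDTH-3 PLANNING *can be solved in polynomial time with an oracle for homogeneity testing, then $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$.*
2. *Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no family of polynomial-size circuit policies earns at least $2/n$ from every $s_x$ with $x\in L$. Under the same assumption, the $M_n$ have no homogeneous partitions into polynomially many blocks that are described by polynomial-size circuits.*

**Proof.** The first part holds because homogeneity testing is in $\mathrm{coNP}^{\mathrm{PP}}$ (Goldsmith & Sloan 2000).

For the second, run such a policy $O(n^2)$ times from $s_x$. This distinguishes expected reward at least $2/n$ from expected reward at most $1/n$, with bounded error. So $L$ has polynomial-size randomized circuits, and hence is in P/poly. A partition of the stated kind, together with a table of optimal actions for each block and time, would give such a policy. □

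Goldsmith and Sloan assume that partitions have short descriptions, on the grounds that otherwise the MDP has superpolynomially many essentially different states. By Corollary 6, this inference fails unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

## An easy case for planning

The number three in Theorem 1 cannot be lowered unless $\mathrm{BPP}=\mathrm{PSPACE}$. At width two, any difference between blocks that matters for planning can be detected by repeating one fixed sequence of actions. Testing a state by repeated experiments goes back to (Larsen & Skou 1991).

**Theorem 7** WIDTH-2 PLANNING *is in BPP. Moreover, given a 2TBN and a reduced model of width two, one can execute a policy whose expected reward is within $\varepsilon$ of optimal, in randomized time polynomial in the input size, $H$ and $1/\varepsilon$. The network need not be local.*

**Proof.** Fix $\eta,\beta>0$. We show how to find, with probability at least $1-\beta$, a state of $Q$ whose action values are all within $\eta$ of those of a given state $s$.

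The reading in $s$ determines the readings at all later times. Let $B_t^0$ and $B_t^1$ be the states of $Q$ with the reading at time $t$. Let $U_t(B,a)$ be the optimal reward over times $t,\dots,H-1$, starting in $B$ with action $a$. Put

$$g_t=\max_a\big|U_t(B_t^0,a)-U_t(B_t^1,a)\big|,$$

with $g_t=0$ if there is only one such state or if $t=H$. These numbers are computed from $Q$, and $g_t\le H$. If $g_0\le\eta$, return any state of $Q$ with the current reading. So assume $g_0>\eta$.

Call time $t$ *visible* if $B_t^0$ and $B_t^1$ have different rewards for some action. Suppose that $g_t>0$ and $t$ is not visible. Then there are two states at time $t+1$. Write $p_a^b=T_Q(B_t^b,a,B_{t+1}^0)$, and let $\Delta$ be the optimal remaining reward from $B_{t+1}^0$ minus that from $B_{t+1}^1$. Then

$$U_t(B_t^0,a)-U_t(B_t^1,a)=(p_a^0-p_a^1)\,\Delta,\qquad|\Delta|\le g_{t+1}.$$

Let $a_t$ maximize $|p_a^0-p_a^1|$, and call the maximum $\kappa_t$. We obtain $g_t\le\kappa_tg_{t+1}$, and in particular $g_{t+1}>0$. Since $g_H=0$, there is a first visible time $t^*<H$, and

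$$\kappa_0\kappa_1\cdots\kappa_{t^*-1}\ \ge\ g_0/g_{t^*}\ >\ \eta/H.\qquad(4)$$

Consider the fixed action sequence $a_0,\dots,a_{t^*-1}$. Let $\pi^b$ be the probability that it leads from $B_0^b$ to $B_{t^*}^0$. On two states, step $t$ multiplies the difference between two distributions by $\pm\kappa_t$. Hence $|\pi^0-\pi^1|$ equals the product in (4).

Simulate this sequence in $M$, starting from $s$. Since $t^*$ is visible, evaluating the reward circuit reveals the final block. Both $\pi^0$ and $\pi^1$ can be computed from $Q$. By Hoeffding's inequality, $O((H/\eta)^2\log(1/\beta))$ simulations identify $\phi(s)$ with probability at least $1-\beta$. (Rational probabilities can be sampled with exponentially small error, which we absorb into $\beta$.)

Taking $\eta=\beta=1/10$ solves the decision problem. To act, run the procedure at every step with the remaining horizon, and play an action that is optimal for the returned state of $Q$. Each step loses at most $2\eta+\beta H$ in expectation. So $\eta=\varepsilon/(4H)$ and $\beta=\varepsilon/(2H^2)$ suffice. □

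If a reduced model of width two is promised but not supplied, the decision problem is in MA. The proof consists of the rows of $Q$ for the relevant clock readings, whose entries have polynomially many bits. The verifier runs the policy of Theorem 7 and estimates its actual reward. An incorrect table cannot make a policy earn more than $V_H(s)$. Thus, unless $\mathrm{MA}=\mathrm{PSPACE}$, three is the least width at which planning is PSPACE-hard, whether or not the reduced model is given.

## Other Approaches

Small latent models are now widely studied in reinforcement learning. Positive results typically assume a function class rich enough to recover the latent state, often with an oracle that fits this class to data (Misra *et al.* 2020; Liu *et al.* 2022). Known lower bounds include statistical ones (Amortila *et al.* 2024) and cryptographic ones (Golowich, Moitra, & Rohatgi 2024). These concern a learner who does not know the environment. In Theorem 1 both the environment and its reduced model are known. Note, however, that the *Block MDPs* of that literature also require the distribution of states within a block to be independent of the past. Homogeneity does not require this, and our networks do not satisfy it.

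Constant width is known to be powerful in other models (Barrington 1989; Cai & Furst 1991). The machines of Cai and Furst capture PSPACE by passing a few bits through exponentially many stages. Our reduced models have polynomially many stages and are easy to solve. The difficulty lies entirely in the map from states to blocks.

Several ingredients of our protocol have been used elsewhere. Eliminating the variables of a sum one at a time is the idea of (Lund *et al.* 1992), and Meir showed that codes can replace polynomials in such arguments (Meir 2013). Additive two-to-one maps of binary fields appear in proximity testing (Ben-Sasson *et al.* 2018). Bits are packed into extension-field elements in (Diamond & Posen 2024). To our knowledge, the new step is that of Lemma 3, where the challenge itself selects the kernel of the map. This lets a test of degree one simplify the claim on every outcome.

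Finally, Goldsmith and Sloan obtained polynomial-time homogeneity testing from two restrictions: a sparse network without synchronous arcs, and blocks that mention few fluents. Our networks satisfy the first restriction and have only three blocks per step, yet planning in them is PSPACE-hard. So a general guarantee for aggregation needs a further assumption, such as one that makes the blocks easy to recognize. We do not know whether Theorem 1 survives when every fluent is subject to a constant amount of independent noise.

## References

Allender, E.; Arora, S.; Kearns, M.; Moore, C.; and Russell, A. 2002. A note on the representational incompatibility of function approximation and factored dynamics. In *Advances in Neural Information Processing Systems 15*.

Amortila, P.; Foster, D. J.; Jiang, N.; Krishnamurthy, A.; and Mhammedi, Z. 2024. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904.

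Barrington, D. A. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38(1):150–164.

Ben-Sasson, E.; Bentov, I.; Horesh, Y.; and Riabzev, M. 2018. Fast Reed–Solomon interactive oracle proofs of proximity. In *Proceedings of ICALP*.

Cai, J.-Y., and Furst, M. 1991. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science* 2(1):67–76.

Canetti, R.; Chen, Y.; Holmgren, J.; Lombardi, A.; Rothblum, G. N.; Rothblum, R. D.; and Wichs, D. 2019. Fiat–Shamir: From practice to theory. In *Proceedings of STOC*.

Dean, T., and Givan, R. 1997. Model minimization in Markov decision processes. In *Proceedings of AAAI*, 106–111.

Diamond, B. E., and Posen, J. 2024. Polylogarithmic proofs for multilinears over binary towers. Cryptology ePrint Archive 2024/504.

Givan, R.; Dean, T.; and Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147:163–223.

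Goldsmith, J., and Sloan, R. H. 2000. The complexity of model aggregation. In *Proceedings of AIPS*.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2024. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.

Larsen, K. G., and Skou, A. 1991. Bisimulation through probabilistic testing. *Information and Computation* 94(1):1–28.

Liberatore, P. 2004. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research* 21:551–577.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *Proceedings of AAAI*, 748–754.

Liu, Y.; Misra, D.; Dudík, M.; and Schapire, R. E. 2022. Provably sample-efficient RL with side information about latent dynamics. arXiv:2205.14237.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4):859–868.

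Meir, O. 2013. IP = PSPACE using error-correcting codes. *SIAM Journal on Computing* 42(1):380–403.

Misra, D.; Henaff, M.; Krishnamurthy, A.; and Langford, J. 2020. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. In *Proceedings of ICML*.

Mundhenk, M.; Goldsmith, J.; Lusena, C.; and Allender, E. 2000. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM* 47(4):681–720.

Reingold, O.; Rothblum, G. N.; and Rothblum, R. D. 2016. Constant-round interactive proofs for delegating computation. In *Proceedings of STOC*.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39(4):869–877.
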